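\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\nm}[1]{\lVert #1\rVert}

\title{A short proof of sparsistency for the Hierarchical Integrative Group LASSO (HiGLASSO) under corrected tuning conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
HiGLASSO selects nonlinear main effects and interactions under strong heredity. Boss et al.\ (2020) state that it is sparsistent when the dimension is fixed and the design is well conditioned. Their argument checks first-order conditions at the oracle fit, the minimizer over the true submodel. This paper replaces that calculation by two elementary inequalities and reaches a stronger conclusion: with probability tending to one, every oracle fit is a local minimizer of the full objective. One tuning condition must be added, and it holds automatically when the two penalty levels have the same order. The same inequalities give sparsistency of every global minimizer over a bounded cube containing the truth. This requires a lower bound on the weight scale and, for interactions, that the active main effects have no zero entries. Counterexamples show that the original statement is false as printed and that neither tuning condition, nor the restriction on zero entries, can be dropped.
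\end{abstract}

\noindent\textbf{Keywords} Group LASSO $\cdot$ Interaction $\cdot$ Nonconvex penalty $\cdot$ Sparsistency $\cdot$ Strong heredity.

\section{Introduction}

An analysis of a chemical mixture usually has to decide which exposures matter and which of them act jointly, without assuming linear dose-response curves. Boss et al.\ \cite{boss} introduced the hierarchical integrative group LASSO (HiGLASSO) for this task. Each exposure contributes a group of basis functions, penalized as in the group LASSO \cite{yuan}. Interactions are written as multiples of products of main effects, as in the strong heredity interaction model (SHIM) \cite{choi}. The penalty weights decay exponentially in the unknown coefficients, following Pan and Zhao \cite{pan}.

The main theorem of \cite{boss} asserts \emph{sparsistency}: with probability tending to one, all null main effects and null interactions are estimated as exactly zero. Its proof differentiates the objective through the Kronecker product parametrization and takes several pages of matrix calculus. Because the objective is nonconvex, the theorem can be read in two ways. Its statement refers to the minimizer of the objective, whereas its proof concerns one particular candidate, the oracle fit.

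This paper treats both readings by comparing values of the objective. The theorem cannot be proved exactly as printed, because under either reading it is false for some tuning sequences that it allows. For the oracle fit, I prove local minimality under one added condition, which supplies a convergence that the original proof takes for granted. When the two penalty levels have the same order, that condition is automatic and nothing is added. For bounded global minimizers, I also require that the weight scale not vanish too quickly, and I exclude null interactions between active groups one of which has a zero entry. An example shows the need for each of these three restrictions.

Section \ref{review} describes earlier arguments and what is borrowed from them. Section \ref{main} sets out the problem and the theorem, Section \ref{examples} presents the counterexamples, and Section \ref{discussion} closes with a discussion. The proofs are in the two appendices and rely on no result from the penalized regression literature.

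\section{Review of existing sparsistency arguments for nonconvex objectives}
\label{review}

\subsection{Arguments without heredity constraints}

\textbf{Local minimizers.} Fan and Li \cite{fan} first obtain a rate of convergence, and then show that setting the null coefficients to zero improves the objective near the truth. Kim, Choi and Oh \cite{kim} show that the oracle least squares estimator is a local minimizer of the objective with the smoothly clipped absolute deviation (SCAD) penalty.

\medskip\noindent\textbf{Global minimizers.} Huang and Xie \cite{huang} stress that local results do not describe the global minimizer, and they prove its selection consistency for SCAD. Zhang and Zhang \cite{zhang} study global minimizers for a general class of concave penalties.

\medskip
The two-step plan used below comes from this literature. Its first step, comparison with the true parameter, is the standard ``basic inequality'' \cite[Chapter 6]{buhlmann}.

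\subsection{Arguments with heredity constraints}

\textbf{SHIM} \cite{choi}: Choi, Li and Zhu establish an oracle property, in the sense of \cite{fan}, for the product parametrization with scalar coefficients.

\medskip\noindent\textbf{HiGLASSO} \cite{boss}: The argument of Boss et al., which they model on Theorem 1 of \cite{pan}, is the only earlier one I know for this estimator. It minimizes over the true submodel, expresses the null scores through the active scores by inverting a population Gram matrix, and verifies inequalities for directional derivatives. Two steps are left open. The active scores are treated as negligible relative to the smaller penalty level, which the hypotheses do not ensure. Also, first-order conditions alone do not certify a minimum of a nonconvex function.

\medskip
Two devices adapt the classical plan to HiGLASSO. A one-sided bound on the exponential penalty, valid on the whole space, gives the rate without a preliminary consistency proof. Copying unidentified entries from the estimate into the true parameter handles the singularities of the grouped parametrization.

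\section{HiGLASSO and its sparsistency}
\label{main}

\subsection{Formulation}

There are $S$ groups of predictors, with $n\times p_j$ design matrices $X_j$ and $n\times p_jp_k$ interaction matrices $X_{jk}$ for $j<k$. Let $X$ be their concatenation. The number of groups, their sizes and the true coefficients do not depend on $n$. The parameter $\xi=(\beta,\eta)$ determines the regression coefficients $\theta(\xi)=(\beta,\gamma)$ through
\[
\gamma_{jk}=\eta_{jk}\odot(\beta_j\otimes\beta_k),
\]
where $\odot$ is the entrywise product and $\otimes$ is the Kronecker product. The data follow $y=X\theta^*+\epsilon$ with $\theta^*=\theta(\xi^*)$.

A \emph{block} $\xi_g$ is one of the vectors $\beta_j$ or $\eta_{jk}$. Its penalty level $\lambda_g$ is $\lambda_1(n)$ for a main effect and $\lambda_2(n)$ for an interaction. As in \cite{boss}, let $a_n=\min\{\lambda_1(n),\lambda_2(n)\}$ and let $b_n=\sigma(n)>0$ be the weight scale. With $\nm{\cdot}$ the Euclidean norm, the HiGLASSO objective is
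\begin{equation}
Q(\xi)=\tfrac12\nm{y-X\theta(\xi)}^2+\sum_g\lambda_g\,\rho(\xi_g),
\qquad \rho(v)=\nm{v}\,e^{-\nm{v}_\infty/b_n}.
\end{equation}

Call an entry of $\eta_{jk}$ \emph{unidentified} if the matching entry of $\beta_j^*\otimes\beta_k^*$ is zero. Such entries of $\xi^*$ do not affect $\theta^*$, and they are taken to be zero. The set of \emph{active} blocks is then
\[
\cP=\{g:\xi_g^*\ne0\}=\{g:\theta_g^*\ne0\}.
\]
It consists of main effects $\cP_1$ and pairs $\cP_2$. The other blocks are \emph{null}. As in the proof in \cite{boss}, selection refers to whole blocks. Strong heredity holds by construction: if $(j,k)\in\cP_2$, then $j,k\in\cP_1$.

\subsection{Minimizers of the objective function}

Let $K=\{\xi:\nm{\xi}_\infty\le U\}$, where $U$ is fixed and $\nm{\xi^*}_\infty<U\le\infty$. The choice $U=\infty$ gives the unconstrained problem. Let $M$ be the subspace on which all null blocks vanish. An \emph{oracle fit} is a minimizer of $Q$ over $K\cap M$. For $U=\infty$ this is the estimator analyzed in \cite[Web Appendix B.4]{boss}, where its existence is assumed.

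Boss et al.\ also assume that the estimate of $(\beta,\eta)$ is bounded by a constant. I read this either as a constraint or as an event whose probability tends to one. For global minimizers a finite $U$ covers both cases, since an unconstrained global minimizer that lies in $K$ also minimizes $Q$ over $K$.

\subsection{Sparsistency of local and global minimizers}
\label{statement}

The following assumptions are taken from \cite{boss}, where independence of $\epsilon$ and $X$ is implicit.
\begin{itemize}
\item[(A1)] The errors are i.i.d.\ $N(0,\tau^2)$ with $\tau>0$, independent of $X$. For some constant $\kappa>0$, the eigenvalues of $X^\top X/n$ lie in $[\kappa,1/\kappa]$ with probability tending to one.
\item[(A2)] $a_n/\sqrt n\to\infty$, $a_n/n\to0$ and $b_n\to0$.
\end{itemize}
Their assumptions involving $E(X^\top X)$ are not needed. To state the added conditions, put
\[
L_n=\max_{g\in\cP}\frac{\lambda_g}{b_n}\,e^{-\nm{\xi_g^*}_\infty/b_n},
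\qquad R_n=\max\{\sqrt n,L_n\},
\]
with $L_n=0$ if $\cP$ is empty. Thus $L_n$ measures the slope of the active penalties at the truth. The conditions are
\[
\text{(T1)}\quad \frac{L_n}{a_n}\to0,
\qquad\qquad
\text{(T2)}\quad \frac{nb_n}{R_n}\log\frac{a_n}{R_n}\to\infty .
\]

\noindent\textbf{Theorem} (Sparsistency of HiGLASSO): Assume (A1), (A2) and (T1). The following statements hold with probability tending to one.
\begin{itemize}
\item[(a)] Every oracle fit is a local minimizer of $Q$ on $K$, and hence a local HiGLASSO solution with $\hat\beta_{\cP_1^c}=0$ and $\hat\gamma_{\cP_2^c}=0$. An oracle fit exists if $U<\infty$, or if no active $\beta_j^*$ has a zero entry.
\item[(b)] If $U<\infty$ and (T2) holds, every global minimizer of $Q$ on $K$ has $\hat\beta_{\cP_1^c}=0$. It also has $\hat\gamma_{jk}=0$ for every null pair, except possibly those for which $\beta_j^*\otimes\beta_k^*$ has both zero and nonzero entries. In particular, $\hat\gamma_{\cP_2^c}=0$ if no active $\beta_j^*$ has a zero entry.
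\end{itemize}
In both parts the estimators satisfy $\nm{\hat\theta-\theta^*}=O_p(R_n/n)=o_p(1)$, so they retain all active blocks with probability tending to one.

\medskip\noindent\textit{Proof:} See Appendix A.

\medskip\noindent\textbf{Remark}: Suppose that $\lambda_1(n)/\lambda_2(n)$ is bounded away from $0$ and $\infty$. Since $b_n^{-2}e^{-m/b_n}\to0$ for every $m>0$, we have $L_n=o(a_nb_n)$. Hence (T1) holds, and part (a) needs only the original assumptions (A1) and (A2). Moreover, the expression in (T2) diverges along those $n$ for which $R_n=L_n$. So (T2) follows from
\begin{equation}
\label{simple}
\sqrt n\,b_n\log(a_n/\sqrt n)\to\infty .
\end{equation}
For example, all the tuning conditions hold when $\lambda_1(n)=\lambda_2(n)=n^\alpha$ and $b_n=n^{-\delta}$, with $1/2<\alpha<1$ and $0<\delta\le1/2$.

\section{Counterexamples}
\label{examples}

\subsection{Setting}

In each example the rows of the design are i.i.d., the exposures take the values $\pm1$, the interaction columns are products of exposures, and the errors are as in (A1). The population Gram matrix is positive definite, so all the design assumptions of \cite{boss} hold. Assumption (A2) also holds throughout. The claims are proved in Appendix B.

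\subsection{Results}

\textbf{Example 1} (The weight scale cannot vanish too quickly). Take two independent uniform signs as exposures, $\beta^*=(1,1)$, $\eta^*=0$, equal penalty levels, and any $U\in(1,\infty]$. Suppose that the left side of \eqref{simple} stays bounded. With probability tending to one, global minimizers exist and have norm at most $2$. Yet, with probability bounded away from zero for large $n$, all of them have $\hat\gamma_{12}\ne0$. If $b_n=1/n$, this probability tends to one. The printed theorem is therefore false for global minimizers, and the rate in \eqref{simple} is sharp.

\medskip\noindent\textbf{Example 2} (The penalty levels cannot be unrelated). Let $(x_1,x_2,x_3)\in\{\pm1\}^3$ have probability mass function $(1+x_1x_2x_3/2)/8$. Take $\beta^*=(1,1,0)$, $\eta_{12}^*=1$, $U=\infty$, and
\[
\lambda_1(n)=n^{2/3},\qquad \lambda_2(n)=n^{5/6},\qquad b_n=1/\log\log n .
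\]
With probability tending to one, oracle fits exist and have norm at most $2$. However, for each fixed $V$, with probability tending to one no local minimizer of norm at most $V$ has $\beta_3=0$. Thus, without (T1), no choice of bounded local minimizer makes the printed theorem true.

\medskip\noindent\textbf{Example 3} (The exception in part (b) is needed). Take three independent uniform signs, the first two forming one group. Let $\beta_1^*=(1,0)$, $\beta_2^*=1$, $\eta^*=0$, $U=2$, $\lambda_1(n)=\lambda_2(n)=n^{3/4}$ and $b_n=n^{-1/4}$. Both (T1) and (T2) hold. Still, with probability bounded away from zero for large $n$, every global minimizer on $K$ has $\hat\gamma_{12}\ne0$.

\section{Discussion}
\label{discussion}

Sparsistency of HiGLASSO comes from the gap between two slopes. The penalty has slope at least $a_n$ at zero and slope $O(L_n)$ at the true active blocks. The second fact keeps the whole score vector of order $R_n=o(a_n)$. The first then makes it unprofitable to switch on a null block. All blocks are treated together, so the directional derivatives, Kronecker product Jacobians and Gram matrix inversion of the original argument are unnecessary. Part (a) also dispenses with the assumed bound on the estimator.

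The results concern fixed dimension and deterministic tuning sequences. They do not determine which local minimizer the algorithm of \cite{boss} reaches. When $U=\infty$ and an active main effect has a zero entry, existence of the oracle fit remains an assumption, as it is in \cite{boss}.

\section*{Appendix A: Proof of the theorem}

\subsection*{\normalfont A.1. \textit{Notation}}

Work on the event that the eigenvalue bounds in (A1) hold, with $n$ so large that $b_n\le1$ and $b_n\le\nm{\xi_g^*}_\infty$ for all $g\in\cP$. The letter $C$ denotes constants that do not depend on $n$, $\xi$ or the data. Put $r_n=\nm{X^\top\epsilon}+L_n$. Since $E(\nm{X^\top\epsilon}^2\mid X)=\tau^2\operatorname{tr}(X^\top X)\le Cn$, we have $r_n=O_p(R_n)$. The score $s(\xi)=X^\top\{y-X\theta(\xi)\}$ satisfies
\begin{equation}
\label{score}
\nm{s(\xi)}\le r_n+Cn\nm{\theta(\xi)-\theta^*}.
\end{equation}

Let $I$ index all entries of $\xi$ other than the unidentified ones. Each of these is either an entry of $\beta$, or an entry of $\gamma$ divided by two entries of $\beta$ that are nonzero at the truth. So $\xi_I$ is a Lipschitz function of $\theta(\xi)$ on a fixed ball around $\theta^*$. Therefore
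\begin{equation}
\label{ident}
\min\{1,\nm{\xi_I-\xi_I^*}\}\le C\nm{\theta(\xi)-\theta^*}\qquad\text{for all }\xi,
\end{equation}
because outside that ball the right side exceeds $1$ once $C$ is large enough.

\subsection*{\normalfont A.2. \textit{Two inequalities}}

\begin{lemma}[Comparison with the truth]
\label{rate}
Given $\xi\in K$, obtain $\xi'\in K\cap M$ from $\xi^*$ by copying from $\xi$ the unidentified entries of the active blocks. If $Q(\xi)\le Q(\xi')$, then $\nm{\theta(\xi)-\theta^*}\le Cr_n/n$.
\end{lemma}

\begin{proof}
Put $\Delta=\theta(\xi)-\theta^*$. Fix $g\in\cP$, and write $u=\xi_g'$, $v=\xi_g$ and $d=\nm{u-v}$. The vectors $u$ and $v$ differ only at entries in $I$, where $u$ agrees with $\xi^*$. Hence $\min(1,d)\le C\nm\Delta$ by \eqref{ident}.

We have $\nm u\ge\nm u_\infty\ge\nm{\xi_g^*}_\infty\ge b_n$. By the triangle inequality and $e^{-t}\ge(1-t)_+$, each of the two factors of $\rho(v)$ is at least $(1-d/b_n)_+$ times the matching factor of $\rho(u)$. Thus
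\[
\rho(v)\ge\rho(u)\,(1-d/b_n)_+^2\ge\rho(u)\,\{1-2\min(1,d)/b_n\}.
\]
Also $\rho(u)\le Ce^{-\nm{\xi_g^*}_\infty/b_n}$, because $\nm u\le C\nm u_\infty$ and $te^{-t/b_n}$ decreases for $t\ge b_n$. It follows that $\lambda_g\{\rho(u)-\rho(v)\}\le CL_n\nm\Delta$.

Finally, $\theta(\xi')=\theta^*$, and the null blocks contribute zero penalty at $\xi'$ and nonnegative penalty at $\xi$. So
\[
0\ge Q(\xi)-Q(\xi')\ge\tfrac12\nm{X\Delta}^2-\epsilon^\top X\Delta-CL_n\nm\Delta
\ge\tfrac12\kappa n\nm\Delta^2-Cr_n\nm\Delta. \qedhere
\]
\end{proof}

\begin{lemma}[Switching on blocks]
\label{switch}
If no block is nonzero in both $\xi$ and $z$, then
\[
Q(\xi+z)-Q(\xi)\ge a_ne^{-\nm z/b_n}\nm z-\nm{s(\xi)}\,\nm{\theta(\xi+z)-\theta(\xi)}.
\]
\end{lemma}

\begin{proof}
The penalty increases by $\sum_g\lambda_g\rho(z_g)\ge a_ne^{-\nm z/b_n}\nm z$. With $h=\theta(\xi+z)-\theta(\xi)$, the loss changes by $\tfrac12\nm{Xh}^2-s(\xi)^\top h\ge-\nm{s(\xi)}\nm h$.
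\end{proof}

\subsection*{\normalfont A.3. \textit{Sparsistency}}

If $\hat\xi$ is an oracle fit or a global minimizer on $K$, then no point of $K\cap M$ has a smaller objective value. Lemma \ref{rate}, \eqref{score}, (A2) and (T1) give, simultaneously for all such $\hat\xi$,
\begin{equation}
\label{both}
\nm{\theta(\hat\xi)-\theta^*}\le Cr_n/n=o_p(1),\qquad \nm{s(\hat\xi)}\le Cr_n=o_p(a_n).
\end{equation}
This proves the stated rate.

\medskip\noindent\textit{Part (a).} Let $\hat\xi$ be an oracle fit. Write an arbitrary point of $K$ as $\xi+z$, with $\xi\in K\cap M$ and $z$ supported on the null blocks, and let $\beta$ be the main effect part of $\xi+z$. By strong heredity, $\theta(\xi+z)-\theta(\xi)$ vanishes on the active blocks. Its null blocks are $z_j$ and $z_{jk}\odot(\beta_j\otimes\beta_k)$, so its norm is at most $(1+\nm\beta^2)\nm z$. Since $Q(\xi)\ge Q(\hat\xi)$, Lemma \ref{switch} yields
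\[
Q(\xi+z)-Q(\hat\xi)\ge\nm z\,\Big\{a_ne^{-\nm z/b_n}-(1+\nm\beta^2)\nm{s(\xi)}\Big\}.
\]
The expression in braces is a continuous function of the point $\xi+z$, and by \eqref{both} it equals $a_n\{1-o_p(1)\}$ at $\hat\xi$. With probability tending to one it is therefore positive on a neighborhood of $\hat\xi$, so $\hat\xi$ is a local minimizer.

For $U<\infty$, an oracle fit exists by compactness. If no active $\beta_j^*$ has a zero entry, then $\xi'=\xi^*$ in Lemma \ref{rate}. By that lemma and \eqref{ident}, the nonempty closed set $\{\xi\in K\cap M:Q(\xi)\le Q(\xi^*)\}$ lies within $o_p(1)$ of $\xi^*$. With probability tending to one it is compact, and the minimum is attained. This argument needs only (A1), $b_n\to0$ and $L_n=o(n)$.

\medskip\noindent\textit{Part (b).} Let $\hat\xi$ be a global minimizer on $K$. Let $z$ agree with $\hat\xi$ on the null blocks that have no unidentified entry, and vanish elsewhere. By \eqref{ident} and \eqref{both}, $\nm z\le Cr_n/n$ with probability tending to one. The polynomial map $\theta$ is Lipschitz on the bounded set $K$, so $\nm{\theta(\hat\xi)-\theta(\hat\xi-z)}\le C\nm z$. Then \eqref{score} and \eqref{both} give $\nm{s(\hat\xi-z)}\le Cr_n$, and Lemma \ref{switch} gives
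\[
0\ge Q(\hat\xi)-Q(\hat\xi-z)\ge\nm z\,\big\{a_ne^{-Cr_n/(nb_n)}-Cr_n\big\}.
\]
By (T2) and $r_n=O_p(R_n)$, with probability tending to one $Cr_n/(nb_n)\le\frac12\log(a_n/R_n)$. The expression in braces is then at least $\sqrt{a_nR_n}-Cr_n$. This is positive with probability tending to one, because $a_n/R_n\to\infty$. Hence $z=0$.

Thus every null main effect vanishes, and with it every $\hat\gamma_{jk}$ for which $\beta_j^*\otimes\beta_k^*=0$. So does $\hat\gamma_{jk}$ for every null pair for which $\beta_j^*\otimes\beta_k^*$ has no zero entry. \qed

\section*{Appendix B: Counterexample details}

\subsection*{\normalfont B.1. \textit{Examples 1 and 3}}

In both examples the population Gram matrix is the identity. Let $\bar\theta=(\bar\beta,\bar\gamma)$ be the least squares estimator. The entries of $\sqrt n(\bar\theta-\theta^*)$ converge jointly to independent $N(0,\tau^2)$ variables. When $X$ has full rank, $\bar\beta$ almost surely has no zero entry, so $\bar\theta=\theta(\bar\xi)$ for a unique $\bar\xi=(\bar\beta,\bar\eta)$. Every $\xi$ with $\gamma_{12}=0$ satisfies
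\begin{equation}
\label{ols}
Q(\xi)-Q(\bar\xi)\ge\tfrac12\kappa n\nm{\bar\gamma}^2-\sum_g\lambda_g\rho(\bar\xi_g).
\end{equation}
The first term on the right converges in distribution to an almost surely positive variable. Consider any event on which $\bar\xi\in K$ and the penalty at $\bar\xi$ is $o_p(1)$. On that event, up to probability $o(1)$, \eqref{ols} shows that no global minimizer has $\gamma_{12}=0$.

\medskip\noindent\textit{Example 1.} No entry is unidentified. Lemma \ref{rate} and \eqref{ident} therefore confine $\{\xi\in K:Q(\xi)\le Q(\xi^*)\}$ to within $o_p(1)$ of $\xi^*$, which gives existence and boundedness.

Write $t_n=a_n/\sqrt n\to\infty$, and suppose that $\sqrt n\,b_n\log t_n\le B$ for large $n$. Then $b_n=o(n^{-1/2})$. As $\bar\xi\to\xi^*$ in probability, the main effect penalties at $\bar\xi$ are $o_p(1)$, and $\bar\xi\in K$ with probability tending to one. The variable $Z_n=\sqrt n\,\bar\eta$ converges in distribution to $Z\sim N(0,\tau^2)$, and
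\[
a_n\rho(\bar\eta)=t_n|Z_n|\,e^{-|Z_n|/(\sqrt n\,b_n)}\le|Z_n|\,t_n^{\,1-|Z_n|/B}.
\]
On $\{|Z_n|\ge2B\}$ this is at most $|Z_n|/t_n=o_p(1)$. So every global minimizer has $\hat\gamma_{12}\ne0$ with probability at least $P(|Z|\ge2B)-o(1)$. For $b_n=1/n$, the constant $B>0$ can be taken arbitrarily small.

\medskip\noindent\textit{Example 3.} Here $\bar\beta\to\beta^*$ in probability, and $\bar\eta$ converges in distribution to $(0,W)$, where $W$ is a ratio of independent $N(0,\tau^2)$ variables. Hence, with probability tending to $P(1/2\le|W|\le2)>0$, all three blocks of $\bar\xi$ have supremum norm in $[1/2,2]$. On this event $\bar\xi\in K$, and its penalty is $O\{n^{3/4}\exp(-n^{1/4}/2)\}=o(1)$.

\subsection*{\normalfont B.2. \textit{Example 2}}

The population Gram matrix has unit diagonal. It has entry $1/2$ between each exposure and the product of the other two, and zeros elsewhere. Its eigenvalues are $1/2$ and $3/2$. Since $L_n=o(n)$, the existence argument in A.3 shows that, with probability tending to one, oracle fits exist and lie within $o_p(1)$ of $\xi^*$.

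Suppose that $\xi$ is a local minimizer with $\nm\xi\le V$ and $\beta_3=0$. The loss at $\beta_3=0$ does not depend on $\eta_{13}$ or $\eta_{23}$, and $0$ is the only local minimizer of $\rho$ on $\mathbb R$. So $\eta_{13}=\eta_{23}=0$. Uniformly over such $\xi$, the score satisfies
\[
s_{12}=n(1-\gamma_{12})+O_p(\sqrt n),\qquad s_3=\tfrac12n(1-\gamma_{12})+O_p(\sqrt n).
\]
Minimality in $\beta_3$ requires $|s_3|\le n^{2/3}$. Hence $s_{12}=O_p(n^{2/3})$ and $\gamma_{12}=1+o_p(1)$. In particular, $1/(2V^2)\le|\eta_{12}|\le V$ with probability tending to one. For large $n$, minimality in $\eta_{12}$ then requires
\[
|\beta_1\beta_2s_{12}|=n^{5/6}\,e^{-|\eta_{12}|/b_n}\Big(\frac{|\eta_{12}|}{b_n}-1\Big)\ge n^{5/6}(\log n)^{-V}.
\]
The left side is $O_p(n^{2/3})$, so the probability that such a $\xi$ exists tends to zero. \qed

\end{document}
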